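# The $d$ Leading MAXVAR Components Determine a $d$-Source Sensor Network When Their Eigenvalues Exceed Two

Claude

*Autonomous unpublished manuscript*

***Abstract*—The MAXVAR form of generalized canonical correlation analysis can be computed inside a sensor network, and its outputs have been used to approximate the correlation between every two nodes. We ask whether these outputs determine the correlations exactly. Suppose that $K$ nodes observe $d$ sources in noise that is uncorrelated between nodes, with an arbitrary unknown covariance within each node. We prove that if the $d$ leading eigenvalues of the per-node whitened covariance matrix exceed two, then the $d\times d$ covariance matrices of the nodes' own MAXVAR outputs determine all pairwise canonical correlations. A geometrically convergent iteration computes them. The existing truncation estimator needs up to $Kd$ components to be exact. For every $d\ge2$, the constant two cannot be lowered. Without any source model, if $Q$ components are used and the $Q$-th eigenvalue $\lambda$ is at least three, the same procedure fits the inter-node correlations within a factor $\lambda/(\lambda-2)$ of the best $Q$-source model in Frobenius norm. No eigenvalue gap is required.**

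***Index Terms*—Wireless sensor networks, MAXVAR, canonical correlation, factor analysis, inverse eigenvalue problem.**

## I. Introduction

The nodes of a wireless sensor network (WSN) often need to know which other nodes observe the same phenomena, for instance to form clusters or to switch off links. Comparing raw signals pair by pair is expensive. Distributed algorithms therefore transmit a few filtered channels per node and add them up along the way. The summation saves bandwidth, but it hides the correlation between individual nodes.

Hovine and Bertrand [1] showed that this information can be approximated from the MAXVAR problem [2], [3]. Their D-MAXVAR algorithm computes $Q$ MAXVAR components with $Q$ channels per link (see [4] for the convergence theory of a wider class of such algorithms). Each node then publishes the $Q\times Q$ covariance matrix of its own output. These messages give the total squared correlation (TSC) of every node pair, up to the error of a truncated eigendecomposition. As we will see, this error persists even when a few sources explain all the correlation, unless $Q$ grows with the number of nodes that hear them.

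In this paper, we ask whether the error is caused by the messages or only by the way they are decoded. For a network with $d$ sources, we show that the messages for $Q=d$ determine every TSC exactly, provided that the $d$-th eigenvalue of the whitened covariance matrix exceeds two. The nodes can check this inequality from the messages. We give a decoder and its convergence rate, prove that the threshold is sharp for $d\geq 2$, and bound the error when the source model fails.

Our signal model is that of multi-battery factor analysis [5]. Identifiability results for factor models [6], [7] take the whole covariance matrix as given. Methods that separate a low-rank part from a diagonal part use either all off-diagonal entries [8], [9] or products with random vectors [10], [11]. Here only the leading eigenpairs are available. Principal component loadings are known to approximate factor loadings under suitable conditions [12], and Bentler and de Leeuw [13] base estimation criteria on a linear relation between the two. Xiong [14] studies factor models in which both are constrained to span the same subspace. Besides [1], the closest work is that of Hasija *et al.* [15], who read off from the same eigenpairs which components are correlated across which data sets. They assume simultaneously diagonal cross-covariances and recover the pattern of nonzero correlations. To our knowledge, neither an exact reconstruction of a general factor model from its leading eigenpairs nor a threshold for it has been given before, even for single-channel nodes.

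Section II states the problem. Section III derives the decoder and shows when it is exact. Section IV treats arbitrary covariance matrices, Section V works out an example, and Section VI concludes. The proofs are collected in the Appendix.

## II. Preliminaries

### A. WSN Setting and Notation

Node $k\in\{1,\dots,K\}$ observes a real zero-mean $M_k$-channel signal $x_k$ with covariance $R_{x_k}\succ0$. Matrices with $M=\sum_kM_k$ rows are partitioned by node. For an $M\times M$ matrix $X$, $\operatorname{bd}(X)$ keeps the diagonal blocks and sets the others to zero. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$.

Let $P\succeq0$ be the covariance matrix of the stacked whitened signals $R_{x_k}^{-1/2}x_k$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_M$. Put $H=P-I$, so that $\operatorname{bd}(H)=0$. The canonical correlations of nodes $k\ne l$ are the singular values of $H_{kl}$, and their TSC is $\Theta_{kl}=\|H_{kl}\|_F^2$.

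### B. MAXVAR

The $Q$-component MAXVAR problem amounts to finding $U\in\mathbb R^{M\times Q}$ with

$$HU=U\Gamma,\qquad U^TU=I,\qquad \Gamma=\operatorname{diag}(\lambda_1-1,\dots,\lambda_Q-1).\tag{1}$$

We assume that it has been solved, and write $\lambda=\lambda_Q$ throughout. Node $k$ holds the filter $W_k=R_{x_k}^{-1/2}U_k(I+\Gamma)^{-1/2}$ and the output $z_k=W_k^Tx_k$ [1]. We call the covariance matrix $R_{z_k}$ its *message*. The messages determine $\Gamma$ and the matrices $G_k=U_k^TU_k$, because

$$I+\Gamma=\Big(\sum_kR_{z_k}\Big)^{-1},\qquad G_k=(I+\Gamma)^{1/2}R_{z_k}(I+\Gamma)^{1/2}.\tag{2}$$

### C. Latent Source Model

In a *$d$-source network*, $x_k=A_ks+n_k$, where $s\in\mathbb R^d$ has identity covariance and $s,n_1,\dots,n_K$ are mutually uncorrelated. The mixing matrices $A_k$ may have any rank, and the noise covariances are arbitrary. With the *loadings* $B_k=R_{x_k}^{-1/2}A_k$, we have

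$$H=\mathcal H(B)\triangleq BB^T-\operatorname{bd}(BB^T).\tag{3}$$

The loadings that can occur are exactly those with $\|B_k\|\le1$ for all $k$. We call them *admissible*.

Since $\mathcal H(B)\preceq BB^T$, at most $d$ eigenvalues of $P$ exceed one, which is Guttman's bound [16]. Since $P\succeq BB^T$, we also have $\lambda_d\ge\lambda_{\min}(\sum_kB_k^TB_k)$. For a unit vector $a$, $\|B_ka\|^2$ is the fraction of the variance of $a^Ts$ that node $k$ can explain linearly. Hence $\lambda_d>2$ whenever these fractions sum to more than two for every $a$.

### D. Problem Statement

The estimator of [1] replaces $H$ by its best rank-$Q$ approximation and takes squared block norms. The source model does not make it exact for small $Q$.

**Proposition II.1.** *In a $d$-source network with $\lambda_d>1$, the estimator of [1] is exact for all node pairs if and only if $Q\ge\sum_k\operatorname{rank}(A_k)$.*

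*Proof.* See Appendix A. □

This means $Q\ge Kd$ when every $A_k$ has rank $d$. Our goal is exact recovery with $Q=d$.

## III. Exact Correlation Recovery

### A. Algorithm Derivation

We look for loadings $B\in\mathbb R^{M\times Q}$ that reproduce the MAXVAR solution:

$$\mathcal H(B)\,U=U\Gamma.\tag{4}$$

The key is to leave out one node at a time. Let $U_{-k}$ be $U$ with its $k$-th block set to zero, so that $U_{-k}^TU_{-k}=I-G_k$. Let $F_k=G_k\Gamma$. From $HU=U\Gamma$ and $H_{kk}=0$,

$$\Gamma_k\triangleq\Gamma-F_k-F_k^T=U_{-k}^THU_{-k}.\tag{5}$$

The threshold two enters through the following lemma, which needs no source model.

**Lemma III.1.** *Let $\lambda>2$ and $c=(\lambda-1)/(\lambda-2)$. For every $k$,*

$$G_k\preceq\lambda^{-1}I,\qquad \Gamma_k\succeq(\lambda-2)(I-G_k)\succ0,\qquad U_k\Gamma\,\Gamma_k^{-1}\Gamma U_k^T\preceq cI.\tag{6}$$

*Proof.* See Appendix B. □

Assume $\lambda>2$. For block-diagonal $D\succeq0$, define

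$$N_k(D)=\Gamma_k+U_{-k}^TDU_{-k},\qquad \Phi_k(D)=U_k\Gamma N_k(D)^{-1}\Gamma U_k^T,\tag{7}$$

and let $\Phi(D)$ be the block-diagonal matrix with blocks $\Phi_k(D)$.

Suppose that $B$ solves (4). Put $D=\operatorname{bd}(BB^T)$ and $S_k=U_{-k}^TB$. Block $k$ of (4) reads $B_kS_k^T=U_k\Gamma$. Identity (5) also holds with $\mathcal H(B)$ in place of $H$, so $S_kS_k^T=N_k(D)\succ0$. The square matrix $S_k$ is therefore invertible, and $B_k=U_k\Gamma S_k^{-T}$. Forming $B_kB_k^T$ gives

$$D=\Phi(D).\tag{8}$$

In terms of the $Q\times Q$ matrices $C_k=U_k^TD_kU_k$, the iteration $D^{i+1}=\Phi(D^i)$ with $D^0=0$ involves only the messages. This gives Algorithm 1, whose last step is justified in Appendix D.

> **Algorithm 1: Decoding the MAXVAR messages**
>
> 1. Compute $\Gamma$, $G_k$, $F_k$ and $\Gamma_k$ from (2) and (5). Set $C_k^0=0$.
> 2. For $i=0,1,\dots$ and all $k$, update
> $$C_k^{i+1}=F_k\Big(\Gamma_k+\sum_{l\ne k}C_l^i\Big)^{-1}F_k^T.$$
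> 3. With the limits $C_k$, set $N=\Gamma+\sum_lC_l$ and $N_k=\Gamma_k+\sum_{l\neq k}C_l$, and compute
> $$L_k=\Gamma(I+N_k^{-1}F_k^T)N^{-1/2},\qquad E_k=L_k^TG_kL_k.$$
> Output $\hat\Theta_{kl}=\operatorname{Tr}(E_kE_l)$ for $k\neq l$. Node $k$ can also form $\hat B_k=U_kL_k$.

### B. Convergence and Exactness

Matrix equations of the type (8) with a positive definite constant term have been well studied [17], [18], and our convergence proof uses the order reversal familiar from that setting. Lemma III.1 supplies both the positivity and the rate.

**Theorem III.1 (Convergence).** *In any network with $\lambda>2$, $\Phi$ has a unique fixed point $\hat D\succeq0$, and the iterates from $D^0=0$ satisfy*

$$-\frac{\kappa^i}{1-\kappa}\,\hat D\ \preceq\ D^i-\hat D\ \preceq\ \frac{\kappa^i}{1-\kappa}\,\hat D,\qquad \kappa=\frac{\lambda-1}{\lambda-1+(\lambda-2)^2}<1.$$

*In a $Q$-source network with $\lambda>2$, the same holds with $\kappa=1/(\lambda-1)$.*

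*Proof.* See Appendix C. □

Step 3 is smooth in the $C_k$, so stopping after $i$ iterations changes the outputs by $O(\kappa^i)$. We can now state the main result.

**Theorem III.2 (Exactness).** *Let $\lambda>2$.*

1. *In any network, $\hat B$ solves (4), and every solution in $\mathbb R^{M\times Q}$ equals $\hat BO$ for an orthogonal matrix $O$.*
2. *In a $Q$-source network, $\mathcal H(\hat B)=H$. For all $k\ne l$, we then have $\hat\Theta_{kl}=\Theta_{kl}$, and the nonzero squared canonical correlations of nodes $k$ and $l$ are the nonzero eigenvalues of $E_kE_l$.*

*Proof.* See Appendix D. □

**Remark III.1.** In case 2, node $k$ also obtains its mixing matrix as $R_{x_k}^{1/2}\hat B_k$, up to an orthogonal transformation common to all nodes, and hence its noise covariance. When all $M_k=1$, $P$ is an ordinary correlation matrix and the theorem becomes a statement of classical multivariate analysis: *if the $d$-th eigenvalue of a $d$-factor correlation matrix exceeds two, its first $d$ principal component loadings determine the factor loadings up to an orthogonal transformation.*

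For $d\geq2$, no decoder can guarantee recovery under a smaller threshold, even with access to the filters.

**Theorem III.3 (Sharpness).** *For every $d\ge2$ and $\lambda_*<2$, there are two $d$-source networks of single-channel nodes, with $\lambda_d>\max(1,\lambda_*)$, that have the same local variances, the same $d$ leading eigenvalues and the same $d$-component MAXVAR filters, but different TSCs.*

*Proof.* See Appendix E. □

### C. Complexity and Communication Cost

If the messages are shared as in [1], any node can run Algorithm 1 without further communication, at a cost of $O(KQ^3)$ operations per iteration. Alternatively, node $k$ can update only its own $C_k$. An iteration then costs $O(Q^3)$ operations per node and one network-wide sum of symmetric $Q\times Q$ matrices. Neither variant transmits additional signal samples.

Thus, when $\lambda_d>2$ and all $A_k$ have rank $d$, exact recovery takes $d$ signal channels per link instead of $Kd$.

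## IV. Networks with Arbitrary Covariances

We now drop the source model. The distance from the network to the nearest $Q$-source network is

$$\varepsilon_Q=\min\big\{\|H-\mathcal H(B)\|_F:\ B\in\mathbb R^{M\times Q}\text{ admissible}\big\}.$$

This nonconvex problem involves all of $H$, whereas $\hat B$ depends on only $Q$ eigenpairs.

**Theorem IV.1 (Near-Optimality).** *Consider any network, and allow $\lambda_{Q+1}=\lambda_Q$.*

1. *If $\lambda\ge3$, then*
$$\|H-\mathcal H(\hat B)\|_F\le\frac{\lambda}{\lambda-2}\,\varepsilon_Q.$$
2. *If $\lambda>2$, then $\|H-\mathcal H(\hat B)\|_F\le\alpha(\lambda)\sqrt Q\,\varepsilon_Q$, where $\alpha(\lambda)$ depends only on $\lambda$.*

*Proof.* See Appendix F. □

For $\lambda\ge3$, the triangle inequality in each block gives

$$\sum_{k\ne l}\Big(\sqrt{\hat\Theta_{kl}}-\sqrt{\Theta_{kl}}\Big)^2\le\Big(\frac{\lambda}{\lambda-2}\Big)^2\varepsilon_Q^2.\tag{9}$$

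To compare this with [1], note that $H\succeq-I$. For $\lambda>2$, the $Q$ leading eigenvalues of $H$ are therefore also the largest in magnitude. The modified D-MAXVAR of [1], which selects by magnitude, then targets the solution (1), so both estimators use the same messages.

The estimate of [1] corresponds to the loadings $U\Gamma^{1/2}$, which are admissible because $U\Gamma U^T\preceq P$. Its off-diagonal error is thus at least $\varepsilon_Q$, and for $\lambda\geq3$ ours exceeds it by at most the factor $\lambda/(\lambda-2)$. The guarantee in [1, Theorem V.1] has $(M-Q)(\lambda-1)^2$ on the right of (9), whereas (9) vanishes under the model.

**Remark IV.1.** Theorem IV.1 also applies to a sample covariance matrix. Suppose that the true network has $Q$ sources, and that $\hat B$ is computed from a sample version $\tilde H$ of $H$ for which $\lambda\geq3$. The triangle inequality gives $\|\mathcal H(\hat B)-H\|_F\le\frac{2\lambda-2}{\lambda-2}\|\tilde H-H\|_F$.

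## V. A Closed-Form Example

Let $n\ge3$ nodes have loadings $B_k=\sqrt\rho\,I_d$ with $0<\rho\le1$, and let all other nodes observe only noise. Take $Q=d$ and assume $\gamma=(n-1)\rho>1$, so that $\lambda=1+\gamma>2$.

Two active nodes have $\Theta_{kl}=d\rho^2$, while truncation returns $(1-1/n)^2d\rho^2$. For sources heard by three nodes, this is $4/9$ of the true value, however large the network is.

At the active nodes, Algorithm 1 gives $C_k^i=t_iI$ with

$$t_{i+1}=\frac{(\gamma/n)^2}{\gamma(1-2/n)+(n-1)t_i}.$$

The limit is $\rho/n$, which yields $E_k=\rho I$ and the exact TSC. The derivative of this map at the limit is $-1/(n-1)$. For $\rho=1$ we have $\lambda=n$, so the rate $1/(\lambda-1)$ in Theorem III.1 is attained.

## VI. Conclusion and Discussion

In a $d$-source network whose $d$ leading eigenvalues exceed two, the MAXVAR messages already determine all pairwise canonical correlations. The truncation error can be removed by local computation, and for $d\ge2$ no smaller threshold suffices. Outside the model, the decoder is stable above the same threshold, and its fit approaches the optimal one as $\lambda$ grows.

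Some limitations remain. We have assumed an exact MAXVAR solution and have not analyzed tracking. Outside the model, $\hat B$ is only guaranteed to satisfy $\|\hat B_k\|^2\le(\lambda-1)/(\lambda-2)$, so it may fail to be admissible. We do not know whether the factor $\sqrt Q$ in Theorem IV.1 is needed for $2<\lambda<3$.

## Appendix

### A. Proof of Proposition II.1

Let $\mathcal S\subseteq\mathbb R^M$ be the direct sum of the column spaces of the $B_k$. Its dimension is $r=\sum_k\operatorname{rank}(A_k)$. The matrix $H$ vanishes on $\mathcal S^\perp$, and $\operatorname{bd}(BB^T)$ is positive definite on $\mathcal S$. By (3), $H$ is negative definite on $\mathcal S\cap\ker B^T$, whose dimension is at least $r-d$. Since $H$ also has $d$ positive eigenvalues, its rank is $r$.

For $Q\ge r$, the truncation is therefore exact. For $Q<r$, the estimated TSCs sum to at most the squared Frobenius norm of the truncation, which is less than $\|H\|_F^2=\sum_{k\ne l}\Theta_{kl}$. □

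### B. Proof of Lemma III.1

We have $P\succeq\lambda UU^T$. The $k$-th diagonal block gives $\lambda U_kU_k^T\preceq I$, which proves the first claim.

Fix $a\in\mathbb R^Q$ and let $y=U_{-k}a$. Then $U^Ty=(I-G_k)a$ and $\|y\|^2=a^T(I-G_k)a$. Since $I-G_k\succeq(1-1/\lambda)I$,

$$y^TPy\ge\lambda\,a^T(I-G_k)^2a\ge(\lambda-1)\|y\|^2.$$

By (5), $a^T\Gamma_ka=y^TPy-\|y\|^2$, and the second claim follows.

Finally, $y_k=0$ and $H_{kk}=0$ give $(Py)_k=(HUa)_k=U_k\Gamma a$. A unit vector $v$ supported on block $k$ has $v^TPv=1$, so $(v^TPy)^2\le y^TPy$ by Cauchy–Schwarz. Maximizing over $v$,

$$\|U_k\Gamma a\|^2\le y^TPy=a^T\Gamma_ka+\|y\|^2\le c\,a^T\Gamma_ka.$$

This is equivalent to the third claim. □

### C. Proof of Theorem III.1

On block-diagonal matrices $D\succeq0$, the map $\Phi$ is continuous and order-reversing. By (6), it satisfies $0\preceq\Phi(D)\preceq cI$. Brouwer's theorem therefore gives a fixed point.

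Let $\hat D$ be any fixed point, and suppose $\hat D\preceq\beta I$. We may always take $\beta=c$. By (6),

$$U_{-k}^T\hat DU_{-k}\preceq\beta(I-G_k)\preceq\frac{\beta}{\lambda-2}\Gamma_k,$$

and hence $U_{-k}^T\hat DU_{-k}\preceq\kappa N_k(\hat D)$ with $\kappa=\beta/(\beta+\lambda-2)$. For $D\succeq0$ and $e\ge0$, definition (7) now gives

$$\begin{aligned}(1-e)\hat D\preceq D\preceq\hat D,\ \ \kappa e<1\quad&\Longrightarrow\quad\hat D\preceq\Phi(D)\preceq(1-\kappa e)^{-1}\hat D,\\ \hat D\preceq D\preceq(1+e)\hat D\quad&\Longrightarrow\quad(1+\kappa e)^{-1}\hat D\preceq\Phi(D)\preceq\hat D.\end{aligned}$$

Starting from $D^0=0$, the iterates alternate between these two cases, with $e_0=1$ and $e_{i+1}=\kappa e_i/(1-(-1)^i\kappa e_i)$. By induction,

$$e_i=\frac{\kappa^i}{\sum_{j=0}^i(-\kappa)^j}\le\frac{\kappa^i}{1-\kappa}.$$

For even $i$ we have $e_i\le1$, so the condition $\kappa e_i<1$ is met.

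Thus $D^i\to\hat D$. The sequence does not depend on which fixed point was chosen, so the fixed point is unique. Taking $\beta=c$ gives the first rate.

In a $Q$-source network, the true loadings solve (4). Then $\hat D=\operatorname{bd}(BB^T)\preceq I$ by (8), and $\beta=1$ gives the second rate. □

### D. Proof of Theorem III.2

In Step 3 of Algorithm 1, $N_k=N_k(\hat D)$ and $N=\Gamma+U^T\hat DU\succ0$. Since $\hat D_kU_k=U_k\Gamma N_k^{-1}F_k^T$, the blocks $\hat B_k=U_kL_k$ stack to

$$\hat B=(U\Gamma+\hat DU)N^{-1/2}.\tag{10}$$

In other words, $\hat B\hat B^T$ is the Nyström approximation [19] of $H+\hat D$ with test matrix $U$.

*Existence.* Using $C_k=F_kN_k^{-1}F_k^T$,

$$N=N_k+F_k+F_k^T+C_k=(N_k+F_k)N_k^{-1}(N_k+F_k)^T.$$

So $N_k+F_k$ is invertible, and $(N_k+F_k)^TN^{-1}(N_k+F_k)=N_k$. As $\hat B_k=U_k\Gamma N_k^{-1}(N_k+F_k)^TN^{-1/2}$, we get

$$\hat B_k\hat B_k^T=U_k\Gamma N_k^{-1}\Gamma U_k^T=\hat D_k.$$

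By (10), $\hat B^TU=N^{1/2}$. Therefore $\mathcal H(\hat B)U=\hat BN^{1/2}-\hat DU=U\Gamma$.

*Uniqueness.* If $B$ solves (4), then $\operatorname{bd}(BB^T)=\hat D$ by (8) and Theorem III.1. With $S=U^TB$, equation (4) gives $BS^T=U\Gamma+\hat DU$ and $SS^T=N$. Hence $S=N^{1/2}O$ with $O$ orthogonal, and $B=\hat BO$ by (10).

*Part 2.* The true loadings solve (4), so $H_{kl}=\hat B_k\hat B_l^T$ for $k\neq l$. Since $E_k=\hat B_k^T\hat B_k$, the matrices $H_{kl}H_{kl}^T=\hat B_kE_l\hat B_k^T$ and $E_kE_l$ have the same nonzero eigenvalues. □

### E. Proof of Theorem III.3

First let $d=2$. Fix $g\in(0,1)$ with $1+g>\lambda_*$, and a small $\tau>0$ with $81\tau^2/4<g$. For a parameter $\sigma$, give five unit-variance sensors the loadings

$$b_{1,2}=\Big(\frac{9\tau}2,\ p\Big)\pm\sigma\Big(-\frac{5\tau}p,\ 16\Big),\qquad b_3=\Big(\frac25,\ \frac\tau p\Big),\qquad b_4=b_5=\Big(\frac{14}{15},\ 0\Big).$$

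Here $p=p(\sigma)>0$ is defined by

$$b_1\cdot b_2=\frac{81\tau^2}4+p^2-\sigma^2\Big(\frac{25\tau^2}{p^2}+256\Big)=g.$$

The middle expression is strictly increasing in $p$ and crosses $g$. The root is therefore unique and continuous in $\sigma$. At $\sigma=0$, $\|b_1\|^2=\|b_2\|^2=g$. All five loadings thus have norm below one if $\tau$, and then $|\sigma|$, are small enough.

Let $v=(1,1,0,0,0)^T$ and $w=(0,0,2,3,3)^T$. Using $b_1+b_2=(9\tau,2p)$ and $2b_3+3b_4+3b_5=(32/5,\,2\tau/p)$, direct multiplication gives

$$Hv=g\,v+\frac{14\tau}5\,w,\qquad Hw=\frac{154\tau}5\,v+\frac{28}{25}\,w.$$

The span of $v$ and $w$ is invariant, and the restriction of $H$ to it does not depend on $\sigma$. Its eigenvalues tend to $28/25$ and $g$ as $\tau\to0$. For small $\tau$, they are the only two positive eigenvalues of $H$, and $\lambda_2>\max(1,\lambda_*)$. Hence $U$, $\Gamma$ and the filters do not depend on $\sigma$. However,

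$$\Theta_{24}-\Theta_{14}=\Big(\frac{14}{15}\Big)^2\frac{90\,\sigma\tau^2}{p},$$

which vanishes only for $\sigma=0$.

For $d>2$, append $d-2$ groups of three sensors. Let each group observe its own source, with pairwise correlation $3/4$. Each group adds the eigenvalues $5/2,\ 1/4,\ 1/4$ to $P$ and leaves the rest unchanged. □

### F. Proof of Theorem IV.1

Put $\gamma=\lambda-1$ and $u=\lambda-2$. Let $B'$ attain $\varepsilon_Q$, and let $D'=\operatorname{bd}(B'B'^T)$. Then

$$H+D'=B'B'^T+Z,\qquad\|Z\|_F=\varepsilon_Q,\qquad0\preceq D'\preceq I.\tag{11}$$

Complete $U$ to an orthogonal matrix $[U\ V]$. In this proof, subscripts $11$, $12$, $21$ and $22$ refer to blocks in that basis. Thus $H_{11}=\Gamma\succeq\gamma I$, $H_{21}=0$ and $-I\preceq H_{22}\preceq\gamma I$. For $D\succeq0$, define

$$X=D_{21}(\Gamma+D_{11})^{-1},\qquad Y=V-UX^T,\qquad\Psi=H_{22}+D_{22}-XD_{12}.$$

Then $(H+D)Y=V\Psi$ and $V^TY=I$. Hats and primes denote these matrices for $\hat D$ and $D'$, respectively.

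*Step 1: a bound on $X$.* Suppose $0\preceq D\preceq\beta I$, and let $\xi=\sqrt{1+\beta/\gamma}-1$. For every real $t$,

$$\gamma\xi^2(\gamma+t)-(\beta t-t^2)=(t-\gamma\xi)^2\ge0.$$

Together with $D^2\preceq\beta D$, this gives

$$D_{12}D_{21}\preceq\beta D_{11}-D_{11}^2\preceq\gamma\xi^2(\Gamma+D_{11}).$$

Hence $X^TX\preceq\gamma\xi^2(\Gamma+D_{11})^{-1}\preceq\xi^2I$. Taking $\beta=c$ and $\beta=1$,

$$\|\hat X\|\le\sqrt{1+1/u}-1,\qquad\|X'\|\le\sqrt{1+1/\gamma}-1\le\frac1{2\gamma}.\tag{12}$$

*Step 2: a bound on $\Psi'$.* The matrix $J=[U\ Y']$ satisfies

$$J^T(H+D')J=\operatorname{diag}(\Gamma+D'_{11},\Psi'),\qquad\|J\|^2\le1+\|X'\|+\|X'\|^2\le\frac{2\gamma}{2\gamma-1}.$$

By (11), this block-diagonal matrix lies within Frobenius distance $\|J\|^2\varepsilon_Q$ of a matrix of rank at most $Q$.

Its first block has $Q$ singular values, all at least $\gamma$. Also, $H_{22}\preceq\Psi'\preceq H_{22}+D'_{22}$ gives $\|\Psi'\|\le\lambda$. Multiplying $\Psi'$ by $\gamma/\lambda$ increases no singular value and makes those of the second block the $M-Q$ smallest. By the Eckart–Young theorem, the distance to rank $Q$ is therefore at least $(\gamma/\lambda)\|\Psi'\|_F$. We conclude that

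$$\|\Psi'\|_F\le\frac{2\lambda}{2u+1}\,\varepsilon_Q.\tag{13}$$

*Step 3: an orthogonality relation.* Let $\Omega=H-\mathcal H(\hat B)=H+\hat D-\hat B\hat B^T$ and $\Delta=\hat D-D'$. By (4) and (10), $\Omega=V\hat\Psi V^T$. Since $\operatorname{bd}(\Omega)=0$ and $\Delta$ is block diagonal,

$$\operatorname{Tr}(\hat\Psi\Delta_{22})=\operatorname{Tr}(\Omega\Delta)=0.$$

Moreover, $\hat\Psi=\hat Y^T(H+\hat D)Y'$ and $\Psi'=\hat Y^T(H+D')Y'$. Subtracting,

$$\hat\Psi-\Psi'=\hat Y^T\Delta Y'=\Delta_{22}-\Xi,\qquad\Xi=\hat X\Delta_{12}+\Delta_{21}X'^T-\hat X\Delta_{11}X'^T.$$

It follows that

$$\sqrt{\|\Omega\|_F^2+\|\Delta_{22}\|_F^2}=\|\hat\Psi-\Delta_{22}\|_F\le\|\Psi'\|_F+\|\Xi\|_F.\tag{14}$$

*Step 4: proof of part 1.* Let $u\ge1$. By (12), $\|\hat X\|+\|X'\|\le0.64$ and $\|\hat X\|\|X'\|\le0.1$. By Cauchy–Schwarz,

$$\|\Xi\|_F^2\le\tfrac12\big(\|\Delta_{21}\|_F^2+\|\Delta_{11}\|_F^2\big)=\tfrac12\|\Delta U\|_F^2.$$

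We next use a coherence estimate, in the spirit of the coherence threshold $1/2$ in [8]. Because $\Delta$ is block diagonal and $\|U_k\|^2\le1/\lambda$,

$$\lambda\|\Delta U\|_F^2\le\|\Delta\|_F^2\le\|\Delta_{22}\|_F^2+2\|\Delta U\|_F^2.$$

Thus $\|\Xi\|_F\le\theta\|\Delta_{22}\|_F$ with $\theta^2=1/(2u)$. The left side of (14) is at least $\sqrt{1-\theta^2}\,\|\Omega\|_F+\theta\|\Delta_{22}\|_F$, so

$$\sqrt{1-\theta^2}\,\|\Omega\|_F\le\|\Psi'\|_F.$$

Finally, $\sqrt{1-\theta^2}\ge2u/(2u+1)$, since this is equivalent to $4u^2-2u-1\ge0$. With (13), we obtain $\|\Omega\|_F\le(\lambda/u)\varepsilon_Q$.

*Step 5: proof of part 2.* Let $u>0$, and write $\lesssim$ for an inequality up to a factor depending only on $\lambda$. By (12), $\|\Xi\|_F\lesssim\|\Delta U\|_F\le\sqrt Q\,\|\Delta\|$. In view of (13) and (14), it suffices to prove $\|\Delta\|\lesssim\|Z\|$.

We first show that $D'$ is nearly a fixed point. Let $\eta=D'-\Phi(D')$, so that $\|\eta\|\le c$. Write $N'_k=N_k(D')$, let $\Pi_k\in\mathbb R^{M\times M_k}$ embed block $k$, and set

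$$J_k=\big[\,U_{-k}(N_k')^{-1/2},\ \ \Pi_k-U_{-k}(N_k')^{-1}\Gamma U_k^T\,\big].$$

We have $U_{-k}^T(H+D')U_{-k}=N_k'$ and $\Pi_k^T(H+D')U_{-k}=U_k\Gamma$. Therefore

$$J_k^T(H+D')J_k=\operatorname{diag}(I_Q,\eta_k).$$

By (6), $\|U_{-k}(N_k')^{-1/2}\|^2\le1/u$ and $\|(N_k')^{-1/2}\Gamma U_k^T\|^2\le c$, so $\|J_k\|\lesssim1$. The $(Q+1)$-th singular value of $\operatorname{diag}(I_Q,\eta_k)$ is at least $\min(1,\|\eta_k\|)\ge\|\eta_k\|/c$. By (11), it is at most $\|J_k\|^2\|Z\|$. Hence $\|\eta\|\lesssim\|Z\|$.

Now put $\delta=\|\eta\|/u$. If $\delta\ge1/2$, then $\|\Delta\|\le c\le2c\delta$ and we are done. Otherwise, compare

$$N_k'=\big(\Gamma_k+U_{-k}^T\eta U_{-k}\big)+U_{-k}^T\Phi(D')U_{-k}\qquad\text{and}\qquad N_k(\hat D)=\Gamma_k+U_{-k}^T\hat DU_{-k}.$$

By (6), the term in parentheses lies between $(1-\delta)\Gamma_k$ and $(1-\delta)^{-1}\Gamma_k$. Let $t\ge1$ be the least number such that

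$$t^{-1}N_k(\hat D)\preceq N_k'\preceq tN_k(\hat D)\quad\text{for all }k.\tag{15}$$

By (7), $t^{-1}\hat D\preceq\Phi(D')\preceq t\hat D$. If $t>(1-\delta)^{-1}$, a termwise comparison using $\Gamma_k\succ0$ makes both inequalities in (15) strict, which contradicts minimality. So $t\le(1-\delta)^{-1}\le1+2\delta$, and

$$\|\Delta\|\le\|\eta\|+\|\Phi(D')-\hat D\|\le\|\eta\|+2c\delta\lesssim\|Z\|.\qquad\square$$

## References

[1] C. Hovine and A. Bertrand, "MAXVAR-based distributed correlation estimation in a wireless sensor network," *IEEE Trans. Signal Process.*, vol. 70, 2022.

[2] J. D. Carroll, "Generalization of canonical correlation analysis to three or more sets of variables," in *Proc. 76th Annu. Conv. Amer. Psychol. Assoc.*, 1968.

[3] J. R. Kettenring, "Canonical analysis of several sets of variables," *Biometrika*, vol. 58, 1971.

[4] C. A. Musluoglu, C. Hovine, and A. Bertrand, "A unified algorithmic framework for distributed adaptive signal and feature fusion problems—Part II: Convergence properties," arXiv:2208.09088.

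[5] M. W. Browne, "Factor analysis of multiple batteries by maximum likelihood," *Brit. J. Math. Statist. Psychol.*, vol. 33, 1980.

[6] T. W. Anderson and H. Rubin, "Statistical inference in factor analysis," in *Proc. 3rd Berkeley Symp. Math. Statist. Probab.*, vol. 5, 1956.

[7] G. Stanton, D. Ramírez, I. Santamaria, L. Scharf, and H. Wang, "Multi-channel factor analysis: Identifiability and asymptotics," arXiv:2407.18896.

[8] J. Saunderson, V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky, "Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting," *SIAM J. Matrix Anal. Appl.*, vol. 33, 2012.

[9] A. R. Zhang, T. T. Cai, and Y. Wu, "Heteroskedastic PCA: Algorithm, optimality, and applications," *Ann. Statist.*, vol. 50, 2022.

[10] A. Fernandez, F. Dangel, P. Hennig, and F. Schneider, "Sketching low-rank plus diagonal matrices," arXiv:2509.23587.

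[11] K. Yeon and M. Anitescu, "Beyond low rank: Fast low-rank + diagonal decomposition with a spectral approach," arXiv:2512.17120.

[12] H. Schneeweiss and H. Mathes, "Factor analysis and principal components," *J. Multivariate Anal.*, vol. 55, 1995.

[13] P. M. Bentler and J. de Leeuw, "Factor analysis via components analysis," *Psychometrika*, vol. 76, 2011.

[14] S. Xiong, "A unified framework of principal component analysis and factor analysis," arXiv:2405.20137.

[15] T. Hasija, C. Lameiro, T. Marrinan, and P. J. Schreier, "Determining the dimension and structure of the subspace correlated across multiple data sets," arXiv:1901.11366.

[16] L. Guttman, "Some necessary conditions for common-factor analysis," *Psychometrika*, vol. 19, 1954.

[17] A. Ferrante and B. C. Levy, "Hermitian solutions of the equation $X=Q+NX^{-1}N^*$," *Linear Algebra Appl.*, vol. 247, 1996.

[18] J. W. Helton, R. Rashidi Far, and R. Speicher, "Operator-valued semicircular elements: Solving a quadratic matrix equation with positivity constraints," *Int. Math. Res. Not.*, 2007.

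[19] J. A. Tropp and R. J. Webber, "Randomized algorithms for low-rank matrix approximation: Design, analysis, and applications," arXiv:2306.12418.
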